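# Principal components with a singular weight matrix: a proof by counting dimensions

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be a real $n\times m$ matrix, $A$ a symmetric positive semidefinite $m\times m$ matrix, and $A^+$ its Moore–Penrose inverse. The problem of Keller and Wansbeek (1983) is to minimize

$$\sigma(X)=\operatorname{tr}\,(Y-X)A(Y-X)'$$

subject to $\operatorname{rank}(X)\le p$ and $(Y-X)AA^+=Y-X$. There is no loss in taking $0\le p\le n$.

De Leeuw (report RR-85-18) determines when the problem is feasible. He shows that the minimum is then attained, that it is the limit of penalized problems, and that the minimum and a minimizer can be read off from one symmetric eigenproblem. His derivation uses compactness, the theorem of Eckart and Young (1936), and perturbation theory for eigenvalues and eigenprojections.

The simplest earlier route to the solution that we know is that of Golub, Hoffman and Stewart (1987), who treat the equivalent problem of lowering the rank with some columns held fixed. They need no limit. Their proof is a reduction, however, and leaves the minimization itself to the Eckart–Young–Mirsky theorem.

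This note proves De Leeuw's three theorems and his general solution formulas from the spectral theorem alone, with no added assumptions on ranks or on multiplicities of eigenvalues. For each competitor $X$ we choose $n-p$ vectors by counting dimensions. The single line (2) below then gives the minimum, its equality case gives all minimizers, and the same vectors give the penalty limit with an error bound. The solution itself is known; our contribution is the proof. Its antecedents are discussed in section 7.

## 2: Notation

Let the columns of $L$ be an orthonormal basis of the null space of $A$, and put $U=YL$ and $t=\operatorname{rank}(U)$. Since $I-AA^+=LL'$, the feasible set is

$$\mathfrak J=\{X\mid \operatorname{rank}(X)\le p,\ XL=U\}.$$

Write $\sigma_*$ for the infimum of $\sigma$ on $\mathfrak J$, and $\mathfrak J_*$ for the set where it is attained. Column spaces are denoted by $\operatorname{col}$, and Euclidean norms of vectors and matrices by $\|\cdot\|$. Matrices may have no columns, and empty sums are zero.

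Put

$$S=YAY',\qquad P=I-UU^+,\qquad C=PSP.$$

The positive semidefinite matrix $C$ vanishes on $\operatorname{col}(U)$. It therefore has orthonormal eigenvectors $e_1,\dots,e_n$ of which the first $t$ span $\operatorname{col}(U)$ and the others have eigenvalues $\mu_{t+1}\ge\dots\ge\mu_n\ge0$. If $j>t$ and $b\in\operatorname{span}(e_{t+1},\dots,e_j)$, then $Pb=b$, so

$$b'Sb=b'Cb=\sum_{i=t+1}^{j}\mu_i(e_i'b)^2\ \ge\ \mu_j\|b\|^2,\tag{1}$$

with equality exactly when $Cb=\mu_jb$.

For $p\ge t$, call $Z=(z_{p+1}\mid\dots\mid z_n)$ a *tail* if $Z'Z=I$, $Z'U=0$ and $Cz_j=\mu_jz_j$ for each $j$. One tail is $(e_{p+1}\mid\dots\mid e_n)$.

## 3: Existence

**Theorem 1:** If $p<t$, there is no feasible matrix. If $p\ge t$ and $Z$ is a tail, then $X=(I-ZZ')Y$ is feasible and $\sigma(X)=\mu_{p+1}+\dots+\mu_n$.

**Proof:** The equation $XL=U$ forces $\operatorname{rank}(X)\ge t$. For a tail, $I-ZZ'$ has rank $p$ and leaves $U$ fixed. So $(I-ZZ')Y$ is feasible, and its loss is $\operatorname{tr}Z'SZ=\operatorname{tr}Z'CZ=\sum_{j>p}\mu_j$. Q.E.D.

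## 4: Construction

The next theorem is the main result.

**Theorem 2:** If $p\ge t$, then

$$\sigma_*=\mu_{p+1}+\dots+\mu_n,\qquad \mathfrak J_*=\{(I-ZZ')Y\mid Z\text{ is a tail}\}.$$

In particular, the minimum is attained.

**Proof:** Let $\operatorname{rank}(X)\le p$. For $j=p+1,\dots,n$ in turn, choose a unit vector

$$z_j\in\operatorname{span}(e_1,\dots,e_j)$$

orthogonal to $\operatorname{col}(X)$ and to the $z_i$ already chosen. This is possible because we impose at most $p+(j-p-1)=j-1$ linear conditions in a space of dimension $j$.

If $X$ is feasible, then $z_j'U=z_j'XL=0$, so $z_j\in\operatorname{span}(e_{t+1},\dots,e_j)$. Put $D=(Y-X)A(Y-X)'$. Then

$$\sigma(X)=\operatorname{tr}D\ \ge\ \sum_{j>p}z_j'Dz_j\ =\ \sum_{j>p}z_j'Sz_j\ \ge\ \sum_{j>p}\mu_j.\tag{2}$$

The first inequality holds because $D$ is positive semidefinite and the $z_j$ extend to an orthonormal basis. The equality after it uses $z_j'X=0$, and the last step is (1). By theorem 1 every tail attains this bound.

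Conversely, suppose equality holds in (2). Equality in the last step gives $Cz_j=\mu_jz_j$, so the $z_j$ form a tail $Z$. Equality in the first gives $w'Dw=0$ for every $w$ orthogonal to $\operatorname{col}(Z)$. For such $w$ we have $w'(Y-X)A=0$, and hence $w'(Y-X)=w'(Y-X)AA^+=0$. Therefore $Y-X=ZZ'(Y-X)=ZZ'Y$. Q.E.D.

This solves the problem. De Leeuw's limit theorem is no longer needed to reach the solution, but the same vectors prove it. For $\varepsilon>0$ let

$$\sigma_\varepsilon(X)=\operatorname{tr}\,(Y-X)(A+\varepsilon^2LL')(Y-X)'=\sigma(X)+\varepsilon^2\|XL-U\|^2.$$

Let $\sigma_*(\varepsilon)$ be its infimum under the sole constraint $\operatorname{rank}(X)\le p$, and $\mathfrak J_*(\varepsilon)$ the set of minimizers. Let $\beta$ be the largest eigenvalue of $S$. Since $U'$ is injective on $\operatorname{col}(U)$, we can fix $\delta>0$ with $\|U'a\|\ge\delta\|a\|$ for all $a\in\operatorname{col}(U)$.

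**Theorem 3:** Let $p\ge t$.

a: For every $\varepsilon>0$,
$$\sigma_*-(n-p)\Big(\frac{3\beta}{2\delta\varepsilon}\Big)^2\le\sigma_*(\varepsilon)\le\sigma_*.$$
Thus $\sigma_*(\varepsilon)\to\sigma_*$ as $\varepsilon\to\infty$.

b: If $\varepsilon_k\to\infty$ and $X_k\in\mathfrak J_*(\varepsilon_k)$, then every subsequential limit of $(X_k)$ lies in $\mathfrak J_*$.

**Proof:** The upper bound holds because $\sigma_\varepsilon=\sigma$ on $\mathfrak J$. For the lower bound take any $X$ of rank at most $p$, and choose the $z_j$ as before. The steps of (2) that precede the use of (1) do not require feasibility. With the weight $A+\varepsilon^2LL'$ they give

$$\sigma_\varepsilon(X)\ge\sum_{j>p}\big(z_j'Sz_j+\varepsilon^2\|U'z_j\|^2\big).$$

Write $z_j=a+b$ with $a\in\operatorname{col}(U)$ and $b\in\operatorname{span}(e_{t+1},\dots,e_j)$, and put $\alpha=\|a\|\le1$. Then $a'Sa\ge0$ and $a'Sb\ge-\beta\alpha$. Also, by (1) and $\mu_j=e_j'Se_j\le\beta$, we have $b'Sb\ge\mu_j(1-\alpha^2)\ge\mu_j-\beta\alpha$. So term $j$ is at least

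$$\mu_j-3\beta\alpha+\varepsilon^2\delta^2\alpha^2\ \ge\ \mu_j-\Big(\frac{3\beta}{2\delta\varepsilon}\Big)^2.$$

Summing over $j$ proves a.

For b, the upper bound says that $\sigma(X_k)+\varepsilon_k^2\|X_kL-U\|^2\le\sigma_*$. A subsequential limit $X$ therefore has $XL=U$ and $\sigma(X)\le\sigma_*$. Its minors of order $p+1$ vanish by continuity, so $X\in\mathfrak J_*$. Q.E.D.

## 5: Computation

We now translate theorem 2 into De Leeuw's notation. Let $s=\operatorname{rank}(Y)$ and assume $t\le p<s$; for $p\ge s$ the matrix $Y$ is itself a solution. Let $r=\operatorname{rank}(A)$ and write $A=K\Lambda^2K'$, where $K'K=I$ and $\Lambda$ is positive diagonal of order $r$. Put $V=YK\Lambda$, so that $S=VV'$.

Let $G$ be an orthonormal basis of the orthogonal complement of $\operatorname{col}(U)$ in $\operatorname{col}(Y)$, and $H$ one of the null space of $Y'$. Then $PY=GG'Y$, and so $C=G(G'VV'G)G'$.

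Take any orthogonal matrix $(M\mid N)$ of eigenvectors of $G'VV'G$, ordered by decreasing eigenvalues $\lambda_q$, where $M$ has $p-t$ columns. The columns of $(GM\mid GN\mid H)$ can serve as $e_{t+1},\dots,e_n$, so $(GN\mid H)$ is a tail. Since $H'Y=0$, theorem 2 becomes

$$\sigma_*=\sum_{q=p-t+1}^{s-t}\lambda_q(G'VV'G),$$

$$(I-GNN'G')Y=(UU^++GMM'G')Y\in\mathfrak J_*.$$

Every minimizer, and hence every limit in theorem 3b, has this form. Indeed, $z'U=0$ and $z'Sz=0$ together imply $z'Y=z'Y(AA^++LL')=0$. It follows that $G'VV'G$ is positive definite, and that the last $n-s$ columns of any tail are orthogonal to $\operatorname{col}(Y)$. The other columns have positive eigenvalues, so they lie in $\operatorname{col}(G)$ and form a matrix $GN$ as above.

## 6: Dual derivation

De Leeuw also obtains a solution by multiplying $Y$ on the right. Once $\sigma_*$ is known, this formula can be checked by substitution.

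Assume $0\le p-t\le r$, and put $W=PV$, so that $WW'=C$ and $W'W=V'GG'V$. Let $(E\mid F)$ be any orthogonal matrix of eigenvectors of $W'W$, ordered by decreasing eigenvalues, where $E$ has $p-t$ columns. His formula is

$$X=Y\big(I-K\Lambda FF'\Lambda^{-1}K'+LU^+VFF'\Lambda^{-1}K'\big)=Y-WFF'\Lambda^{-1}K'.\tag{3}$$

We have $XL=U$ and $XK\Lambda=V-WFF'=UU^+V+WEE'$. As $(K\Lambda\mid L)$ is nonsingular, $\operatorname{col}(X)$ lies in $\operatorname{col}(U\mid WE)$, which has dimension at most $p$. So $X$ is feasible. Its loss is $\operatorname{tr}F'W'WF$, the sum of all but the $p-t$ largest eigenvalues of $W'W$. This equals $\sigma_*$, because $W'W$ and $WW'=C$ have the same nonzero eigenvalues with the same multiplicities. Hence $X\in\mathfrak J_*$.

One side remark of the report needs correction: full column rank of $Y$ does not imply $U^+V=0$. Take

$$Y=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad p=1.$$

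Here $U=(1,0)'$, $V=(1,1)'$, $U^+V=1$ and $\sigma_*=1$. Dropping the term with $U^+V$ from (3) gives a matrix with loss $2$.

## 7: Relationship with earlier proofs

To obtain theorem 2 by the method of Golub, Hoffman and Stewart, one proceeds as follows.

1. Change coordinates from $Y$ to $(U\mid V)$.
2. Bring this matrix to block triangular form by a QR decomposition, allowing for dependent columns in $U$.
3. Show that the loss splits over the blocks and that the rank constraint passes to the trailing block.
4. Apply the Eckart–Young theorem to that block, including its equality case if all minimizers are wanted.
5. Transform back.

Step 4 needs a proof of its own. This is commonly drawn from Weyl's singular value inequalities, as in Shiozaki (2026), from von Neumann's trace inequality, as in Bandeira, Singer and Strohmer (2026), or from the extremum principle of Fan (1949).

The proof of theorem 2 uses none of the five steps and none of these results. It transforms neither $X$ nor $Y$. For $A=I$ it is itself a complete proof of the Eckart–Young theorem, equality case included. For singular $A$, the only addition to the lower bound is the equation $z_j'U=z_j'XL=0$.

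The ingredients are classical. Finding one test vector by counting dimensions is the argument behind the Courant–Fischer theorem and Weyl's inequalities, and it is the usual proof of the spectral norm version of the Eckart–Young theorem. Orthonormal vectors chosen along nested subspaces occur in the extremum principle of Wielandt (1955). What we have not seen elsewhere is their direct use on the constrained and penalized problems, with $\operatorname{col}(U)$ placed first in the nest.

The argument for theorem 3b is the standard one for penalty functions, which De Leeuw also uses. Dutta and Li (2017) study the penalty limit for more general, entrywise weights. They use perturbation theory and a gap between singular values to obtain a rate for the minimizers. The rate in theorem 3a concerns only the minimum values, and needs no gap.

## 8: Further results

The order $\varepsilon^{-2}$ in theorem 3a cannot be improved in general. In the example of section 6, theorem 2 applied to the nonsingular weight $\operatorname{diag}(1,\varepsilon^2)$ gives

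$$\sigma_*(\varepsilon)=1+\tfrac12\varepsilon^2-\sqrt{1+\tfrac14\varepsilon^4}=1-\varepsilon^{-2}+O(\varepsilon^{-6}).$$

Golub, Hoffman and Stewart treat all unitarily invariant norms, and the same vectors cover that case too. For feasible $X$ and $1\le i\le n-p$, every unit vector $z$ in $\operatorname{span}(z_{p+1},\dots,z_{p+i})$ satisfies $z'Dz=z'Sz\ge\mu_{p+i}$ by (1). One such $z$ is orthogonal to the $i-1$ leading eigenvectors of $D$, so the $i$-th largest eigenvalue of $D$ is at least $\mu_{p+i}$. For $X\in\mathfrak J_*$ we have $D=Z\operatorname{diag}(\mu_{p+1},\dots,\mu_n)Z'$. These matrices therefore minimize all singular values of $(Y-X)A^{1/2}$ over $\mathfrak J$ at once. They minimize every unitarily invariant norm of that matrix, since such norms are nondecreasing in each singular value (Mirsky, 1960).

## References:

A.S. Bandeira, A. Singer & T. Strohmer: Mathematics of data science. arXiv:2607.11938, 2026, section 3.1.3.

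J. de Leeuw: Principal component analysis with a singular weight matrix. Report RR-85-18.

A. Dutta & X. Li: On a problem of weighted low-rank approximation of matrices. SIAM Journal on Matrix Analysis and Applications, 38, 2017. arXiv:1511.00649.

C. Eckart & G. Young: The approximation of one matrix by another of lower rank. Psychometrika, 1, 1936, 211–218.

K. Fan: On a theorem of Weyl concerning eigenvalues of linear transformations I. Proceedings of the National Academy of Sciences, 35, 1949, 652–655.

G.H. Golub, A. Hoffman & G.W. Stewart: A generalization of the Eckart–Young–Mirsky matrix approximation theorem. Linear Algebra and its Applications, 88/89, 1987, 317–327.

W.J. Keller & T. Wansbeek: Multivariate methods for quantitative and qualitative data. Journal of Econometrics, 22, 1983, 91–111.

L. Mirsky: Symmetric gauge functions and unitarily invariant norms. Quarterly Journal of Mathematics, 11, 1960, 50–59.

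K. Shiozaki: The Eckart–Young–Mirsky theorem. Online note, May 30, 2026.

H. Wielandt: An extremum property of sums of eigenvalues. Proceedings of the American Mathematical Society, 6, 1955, 106–110.
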